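# A One-Sum Proof of the Convergence Rate of Subgradient Learning Over Fading Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study a network in which $N$ nodes send analog subgradients to a parameter server (PS) over a noisy fading multiple access channel (MAC). The main theorem of Gez and Cohen for this scheme states that, for a $\mu$-strongly convex objective and step size $1/(\mu(k+1))$, the error after $T$ iterations is at most $2\tilde M^2/(\mu(T+1))$, where $\tilde M^2$ bounds the second moment of the received vector. For this step size, the simplest earlier argument known to us needs a weighted sum and a separate inductive lemma on the distance to the optimum. We show that one telescoping sum suffices, with no loss in the constant. The printed theorem is false without two corrections, as we show by counterexamples. The error must be that of the best or the averaged iterate, as in the original appendix. Also, the mean channel gain cannot be arbitrary. We prove the published bound with the published step size whenever the mean gain is at least one, and a rescaled bound for every positive mean gain.

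**INDEX TERMS** Distributed learning, subgradient methods, strong convexity, weighted averaging, multiple access channel (MAC), over-the-air (OTA) computation.

## I. INTRODUCTION

Suppose that $N$ nodes hold convex, possibly non-differentiable, loss functions $f_1,\dots,f_N$, and that a PS wishes to find

$$\theta^*\in\arg\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)\triangleq\frac1N\sum_{n=1}^N f_n(\theta).\tag{1}$$

The data stay at the nodes, so the PS must work with the subgradients that reach it over a wireless channel. Our subject is the convergence proof for this procedure.

### A. LEARNING WITH OTA COMPUTATION

A subgradient step needs only the sum of the local subgradients, and a MAC forms this sum when the nodes transmit together. Fading can be countered by power control [2], or left in the update, as Sery and Cohen [3] did for smooth losses. The Sub-Gradient descent Multiple Access (SGMA) algorithm of Gez and Cohen [1] extends the second approach to non-differentiable losses. Their main result [1, Theorem 1] asserts that, for $\mu$-strongly convex $F$ and step size $\alpha_k=1/(\mu(k+1))$,

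$$\text{error after $T$ iterations}\ \le\ \frac{2\tilde M^2}{\mu(T+1)},\tag{2}$$

with $\tilde M$ as in (8) below. The theorem is printed for the last iterate. Its proof concerns the best or the averaged iterate [1, Eqs. (36), (55)–(57)].

### B. MAIN RESULTS

First, we give a short proof of (2) for both the best and the averaged iterate. We split the error into the quadratic part $\frac\mu2\|\theta_k-\theta^*\|^2$ and a nonnegative surplus. The usual recursion, multiplied by $k$, then telescopes exactly. The body of the sum bounds the surplus, and its boundary term bounds the quadratic part. The step size and the constant are those of [1] whenever the mean channel gain $\mu_h$ is at least one. Dividing the step size by $\mu_h$ extends the proof to every channel.

Second, we show that the printed statement cannot be proved literally. It is false for the last iterate, even when $\mu_h=1$. For the best and the averaged iterate, it is false when $\mu_h<1/2$.

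Third, for $1/2<\mu_h<1$ and the unscaled step size, the same sum gives (2) with a larger explicit constant. We do not obtain the constant 2 in that case.

### C. OTHER RELATED WORK

The closest work is that of Lacoste-Julien, Schmidt, and Bach [4], from which we take the idea of multiplying by $k$ and telescoping. Their proof needs a step size about twice that of [1]. Related pairings of weights and step sizes appear in [5] and [6]. For other step sizes, including the present one, [4, Discussion] observes that the sum no longer cancels, and indicates a longer proof through the distance lemma of Rakhlin, Shamir, and Sridharan [7, Lemma 1]. The analysis of weighted averages by Shamir and Zhang [8] also rests on that lemma. Our recursion is the one behind the lemma, except that we keep a term which is discarded there.

For the noiseless method, Zhu, Zhang, and Xia [9] recently found sharp asymptotic constants, using other weights and a rank-two certificate that also keeps track of a quadratic contribution. For the last iterate, the worst-case order is $(\log T)/T$, by [8] and the lower bound of Harvey, Liaw, Plan, and Randhawa [10], whose example we adapt. De Feo [11] showed that no predetermined step sequence improves this order for all horizons and dimensions.

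## II. SYSTEM MODEL AND PROBLEM STATEMENT

The functions $f_n:\mathbb R^d\to\mathbb R$ are convex, the set $\Theta\subseteq\mathbb R^d$ is closed and convex, and a minimizer $\theta^*$ exists. Node $n$ uses a measurable selection $g_n(\theta)\in\partial f_n(\theta)$, so that $g\triangleq\frac1N\sum_n g_n$ is a subgradient of $F$. Along the iterates we assume

$$\mathbb E\|g_n(\theta_k)\|^2\le M^2\quad\text{for all }n,k.\tag{3}$$

This is the normalization of $M$ used in [1, Eqs. (10), (38)]. The channel gains $h_{n,k}\ge0$ are i.i.d. with mean $\mu_h>0$ and variance $\sigma_h^2$.

We call $F$ $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex on $\Theta$. The value $\mu=0$ gives the convex case. For $\theta\in\Theta$, two textbook consequences are

$$g(\theta)^\top(\theta-\theta^*)\ge F(\theta)-F(\theta^*)+\tfrac\mu2\|\theta-\theta^*\|^2,\tag{4}$$

$$F(\theta)-F(\theta^*)\ge\tfrac\mu2\|\theta-\theta^*\|^2.\tag{5}$$

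Indeed, at $z=\lambda\theta+(1-\lambda)\theta^*$ with $0<\lambda<1$, we have $F(z)\le\lambda F(\theta)+(1-\lambda)F(\theta^*)-\frac\mu2\lambda(1-\lambda)\|\theta-\theta^*\|^2$. For (4), use $F(z)\ge F(\theta)+g(\theta)^\top(z-\theta)$, divide by $1-\lambda$, and let $\lambda\to1$. For (5), use $F(z)\ge F(\theta^*)$, divide by $\lambda$, and let $\lambda\to0$.

## III. THE SGMA ALGORITHM

We recall the algorithm of [1], started from a fixed $\theta_0\in\Theta$. In round $k=0,1,\dots$, the nodes correct their channel phases and transmit their subgradients simultaneously, with energy coefficient $E_N$. Matched filtering and scaling give the PS the vector

$$v_k=\frac1N\sum_{n=1}^N h_{n,k}\,g_n(\theta_k)+w_k,\qquad w_k\sim\mathcal N\Big(0,\frac{\sigma_w^2}{E_NN^2}I_d\Big).\tag{6}$$

The noise vectors are independent of each other and of the gains. The PS then broadcasts

$$\theta_{k+1}=\Pi_\Theta(\theta_k-\alpha_kv_k),\tag{7}$$

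where $\Pi_\Theta$ is the Euclidean projection and $\alpha_k>0$ is deterministic. Taking $\Theta=\mathbb R^d$ gives the unprojected update. The channel enters the bounds through $\mu_h$ and

$$\tilde M^2\triangleq\mu_h^2M^2+\frac{\sigma_h^2}{N}M^2+\frac{d\sigma_w^2}{E_NN^2}.\tag{8}$$

## IV. PERFORMANCE ANALYSIS

Write $e_k\triangleq\mathbb E[F(\theta_k)]-F(\theta^*)$, and let

$$\bar e_T\triangleq\frac{2}{T(T+1)}\sum_{k=1}^Tk\,e_k,\qquad \hat\theta_T\triangleq\frac{2}{T(T+1)}\sum_{k=1}^Tk\,\theta_k.$$

Both $\min_{1\le k\le T}e_k$ and, by convexity, $\mathbb E[F(\hat\theta_T)]-F(\theta^*)$ are at most $\bar e_T$. We therefore bound $\bar e_T$, which is also the target of [1, Eq. (55)]. All proofs are collected in the Appendix.

The main result concerns strongly convex objectives.

**Theorem 1:** *Let $F$ be $\mu$-strongly convex with $\mu>0$, and assume (3). Let $0<\gamma\le\mu_h$ and $\alpha_k=\frac1{\gamma\mu(k+1)}$. Then, for every $T\ge1$,*

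$$\bar e_T\le\frac{2\tilde M^2}{\gamma^2\mu(T+1)}.\tag{9}$$

*In particular, if $\mu_h\ge1$ and $\alpha_k=\frac1{\mu(k+1)}$, then (2) holds for the best iterate and for $\hat\theta_T$.*

The choice $\gamma=\mu_h$ is available for every channel and requires no power control. With this choice, $\tilde M^2/\gamma^2\to M^2$ as $N\to\infty$, provided that $E_NN^2\to\infty$. The bound thus tends to the centralized bound $2M^2/(\mu(T+1))$ under the energy scaling proposed in [1], where $E_N$ is at least of order $N^{\epsilon-2}$ for some $\epsilon>0$.

For completeness, we include the convex case. Its proof is the classical one [12].

**Theorem 2:** *Let $F$ be convex, assume (3), and let $\Omega\ge\frac12\mathbb E\|\theta_1-\theta^*\|^2$. Then, for every $T\ge1$,*

$$\frac{\sum_{k=1}^T\alpha_ke_k}{\sum_{k=1}^T\alpha_k}\le\frac{\Omega+\frac12\tilde M^2\sum_{k=1}^T\alpha_k^2}{\mu_h\sum_{k=1}^T\alpha_k}.\tag{10}$$

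The left side bounds the errors of the best iterate and of the $\alpha_k$-weighted average. For $\mu_h\ge1$, (10) implies [1, Eq. (40)], in which the factor $1/\mu_h$ is missing from the second term.

The remaining two statements describe what happens to (2) outside the scope of Theorem 1.

**Proposition 1:** *Let $F$ be $\mu$-strongly convex with $\mu>0$, assume (3), and let $\alpha_k=\frac1{\mu(k+1)}$. If $\frac12<\mu_h<1$, then for every $T\ge1$,*

$$\bar e_T\le\frac{1+\mu_h}{\mu_h(2\mu_h-1)}\cdot\frac{\tilde M^2}{\mu(T+1)}.\tag{11}$$

The leading factor tends to 2 as $\mu_h\to1$. It is below $2.76$ for unit-power Rayleigh fading, where $\mu_h=\sqrt\pi/2$.

**Proposition 2:** *Let $\mu=1$ and $\alpha_k=\frac1{k+1}$. Each of the following occurs for some $1$-strongly convex instance that satisfies (3) and has $\sigma_w>0$.*

*(a) For any given $\mu_h\in(0,\frac12)$, the errors of the best iterate and of $\hat\theta_T$ are at least $\frac12(1-\mu_h)^2T^{-2\mu_h}$ for all $T\ge1$. Hence they are not $O(1/T)$.*

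*(b) With $\mu_h=1$, the last iterate satisfies $e_T>2\tilde M^2/(T+1)$ for some $T$.*

## V. DISCUSSION

To see what is saved, take $\mu_h=\gamma=1$. Multiplying the standard recursion by $k$ and summing leaves the uncancelled term $\frac\mu2\sum_kk\,\mathbb E\|\theta_k-\theta^*\|^2$. This term is absent from [1, Eq. (55)], because the first coefficient in [1, Eq. (53)] is that of the step size $2/(\mu(k+1))$.

The route indicated in [4] controls this term by a second argument [7]. One derives a recursion for the distances alone, estimates the initial distance, and verifies a proposed bound by induction. With the constant stated in [7], this gives 5 in place of 2 in (2). A sharper induction recovers 2, but it is still a second argument. In our proof the distance bound is the boundary term of the sum, so the second argument disappears. The saving is modest, since the earlier route is already elementary. It puts the step size of [1] on the same footing as the special step size of [4].

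Two limits of the result should be noted. The first concerns the last iterate, which pays a logarithm. For a $G$-Lipschitz, $\mu$-strongly convex objective, unbiased subgradients with conditional second moment at most $G^2$, and step size $1/(\mu(k+1))$, it is known that $e_T\le G^2(\frac32+\ln T)/(\mu(T+1))$ for $T\ge2$ [11, Eq. (2.16)]. This applies to SGMA with $\gamma=\mu_h$ and $G=\tilde M/\mu_h$ when $\|g_n\|\le M$ throughout $\Theta$.

The second concerns the unscaled step size when $\mu_h<1$. By [9, Theorem 2.3], for each $a>0$ the noiseless method with step size $a/(\mu(k+1))$ has instances, with selected subgradients bounded by $M$, on which every convex combination of the first $T$ iterates has error at least $(\pi^2/8-o(1))M^2/(\mu T)$. Taking $a=\mu_h$ and $\tilde M=\mu_hM$ shows that the constant 2 fails whenever $\mu_h<\pi/4$. We do not know whether it holds for $\pi/4\le\mu_h<1$. None of our proofs uses these two cited results.

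## VI. CONCLUSION

The $O(1/T)$ bound for SGMA follows from one telescoping sum, once the quadratic part of the error is separated from the rest. For the best and the averaged iterate, this gives the step size and the constant of [1] when $\mu_h\ge1$, and a rescaled bound for every $\mu_h>0$. The counterexamples show that the printed theorem needs restrictions on both the output and the mean gain.

## APPENDIX

We begin with the standard one-step inequality, which serves both theorems. Given $\theta_k$, the $N+1$ terms of (6) are independent. Hence $\mathbb E[v_k\mid\theta_k]=\mu_hg(\theta_k)$ and

$$\mathbb E\big[\|v_k\|^2\mid\theta_k\big]=\mu_h^2\|g(\theta_k)\|^2+\frac{\sigma_h^2}{N^2}\sum_{n=1}^N\|g_n(\theta_k)\|^2+\frac{d\sigma_w^2}{E_NN^2}.$$

Since $\|g\|^2\le\frac1N\sum_n\|g_n\|^2$, assumption (3) gives $\mathbb E\|v_k\|^2\le\tilde M^2$.

Let $r_k\triangleq\mathbb E\|\theta_k-\theta^*\|^2$. Projection is nonexpansive, so $\|\theta_{k+1}-\theta^*\|\le\|\theta_k-\theta^*-\alpha_kv_k\|$. In particular, every $r_k$ is finite. Squaring, taking expectations, and using (4), we obtain

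$$r_{k+1}\le r_k-2\mu_h\alpha_k\Big(e_k+\frac\mu2r_k\Big)+\alpha_k^2\tilde M^2.\tag{12}$$

### A. PROOF OF THEOREM 2

Sum (12) with $\mu=0$ over $k=1,\dots,T$. This gives $2\mu_h\sum_k\alpha_ke_k\le r_1+\tilde M^2\sum_k\alpha_k^2$, and $r_1\le2\Omega$. ∎

### B. PROOF OF THEOREM 1

Split the error as $e_k=b_k+s_k$, where $b_k\triangleq\frac\mu2r_k$. By (5), $s_k\ge0$. Put $c\triangleq\tilde M^2/(2\gamma^2\mu)$. Multiplying (12) by $\mu(k+1)/2$ and using $\mu_h/\gamma\ge1$ gives

$$s_k+(k+1)b_{k+1}\le(k-1)b_k+\frac c{k+1}.\tag{13}$$

At $k=0$ this yields $b_1\le c$. Now multiply (13) by $k$ and sum over $k=1,\dots,t$. The terms $k(k-1)b_k$ telescope, and we get

$$\sum_{k=1}^tk\,s_k+t(t+1)\,b_{t+1}\le ct\qquad\text{for all }t\ge1.\tag{14}$$

Both terms on the left are nonnegative, so each is at most $ct$. Thus $\sum_{k=1}^Tks_k\le cT$, and $kb_k\le c$ for every $k\ge1$. Therefore

$$\sum_{k=1}^Tk\,e_k=\sum_{k=1}^Tk\,s_k+\sum_{k=1}^Tk\,b_k\le2cT.$$

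Dividing by $T(T+1)/2$ gives (9). ∎

### C. PROOF OF PROPOSITION 1

Keep the notation above, with $\gamma=1$. Inequality (12) now reads

$$\mu_hs_k+(k+1)b_{k+1}\le(k-1)b_k+2(1-\mu_h)b_k+\frac c{k+1}.$$

At $k=0$ it gives $b_1\le(1-2\mu_h)b_0+c\le c$. Let $U\triangleq\max_{1\le k\le T}kb_k$ and $c'\triangleq c+2(1-\mu_h)U$. The same summation yields

$$\mu_h\sum_{k=1}^tk\,s_k+t(t+1)b_{t+1}\le c't,\qquad 1\le t\le T.$$

Hence $U\le c'$ and $\sum_{k=1}^Tke_k\le(1+1/\mu_h)c'T$. Substituting $U\le c'$ into the definition of $c'$ gives $c'\le c/(2\mu_h-1)$, and (11) follows. ∎

### D. PROOF OF PROPOSITION 2

In both parts, $N=E_N=1$ and the gain is constant, equal to $\mu_h$.

*(a)* Take $\Theta=\mathbb R$, $F(\theta)=\theta^2/2$, $\theta_0=1$, and any $\sigma_w>0$. Then

$$\theta_{k+1}=\Big(1-\frac{\mu_h}{k+1}\Big)\theta_k-\frac{w_k}{k+1}.$$

Thus $\mathbb E\theta_{k+1}^2\le\mathbb E\theta_k^2+\sigma_w^2/(k+1)^2$, and (3) holds with $M^2=1+2\sigma_w^2$. Bernoulli's inequality gives $1-\mu_h/j\ge(1-1/j)^{\mu_h}$ for $j\ge2$. For $1\le k\le T$, it follows that

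$$\mathbb E\theta_k=\prod_{j=1}^k\Big(1-\frac{\mu_h}j\Big)\ge(1-\mu_h)k^{-\mu_h}\ge(1-\mu_h)T^{-\mu_h}.$$

The last bound also holds for $\mathbb E\hat\theta_T$. Jensen's inequality completes the proof of (a).

*(b)* We use the construction of [10], adding a small offset that breaks ties and makes it stable under noise. Let $\Theta$ be the unit ball of $\mathbb R^T$, and let $\theta_0=0$. Let $u_1,\dots,u_T$ be the standard basis, and set $u_{T+1}=0$. Define

$$a_j=\frac1{2(T+1-j)},\qquad p_i=\sum_{j<i}a_ju_j-u_i,$$

$$F(\theta)=\frac12\|\theta\|^2+\max_{1\le i\le T+1}\Big\{p_i^\top\theta-\frac{i-1}{2T^2}\Big\}.$$

The function $F$ is $1$-strongly convex, and $F(\theta^*)\le F(0)=0$. Since $\|p_i\|^2\le1+\pi^2/24<4$, assumption (3) holds with $M=3$.

Let $z_0=0$ and $z_k=-(p_1+\dots+p_k)/k$ for $1\le k\le T$. The $j$th coordinate of $kz_k$ equals $1-(k-j)a_j\in[\frac12,1]$ for $j\le k$, and vanishes for $j>k$. In particular, $z_k\in\Theta$.

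At $z_k$, the maximum in $F$ is attained only at $i=k+1$. For $i>k+1$, the inner product is the same and the offset is larger. For $i\le k$, we have $(p_{k+1}-p_i)^\top z_k\ge(1+a_i)/(2k)>1/(2T)$, while the offsets differ by at most $1/(2T)$. Hence $\nabla F(\theta)=\theta+p_{k+1}$ near $z_k$.

Without noise, (7) therefore maps $z_k$ to $(kz_k-p_{k+1})/(k+1)=z_{k+1}$ for $k<T$. So $\theta_T=z_T$, and

$$F(z_T)-F(\theta^*)\ge p_{T+1}^\top z_T-\frac1{2T}\ge\frac1{2T}\sum_{j=1}^Ta_j-\frac1{2T}\ge\frac{\ln T-2}{4T}.$$

Fix $T$ with $\ln T\ge74$. The right side then exceeds $18/(T+1)$, which is the bound (2) at $\sigma_w=0$.

Finally, $\nabla F$ is continuous near each $z_k$, so $\theta_T$ is a continuous function of $(w_0,\dots,w_{T-1})$ at the origin. Since $F$ is bounded on $\Theta$, bounded convergence gives $e_T\to F(z_T)-F(\theta^*)$ as $\sigma_w\to0$, while $\tilde M^2\to9$. The strict inequality thus persists for all sufficiently small $\sigma_w>0$. ∎

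## REFERENCES

[1] T. L. S. Gez and K. Cohen, "Subgradient descent learning over fading multiple access channels with over-the-air computation," *IEEE Access*, vol. 11, 2023, doi: 10.1109/ACCESS.2023.3291023.

[2] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, pp. 3546–3557, 2020.

[3] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, vol. 68, pp. 2897–2911, 2020.

[4] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," 2012, arXiv:1212.2002.

[5] A. Nedić and S. Lee, "On stochastic subgradient mirror-descent algorithm with weighted averaging," 2013, arXiv:1307.1879.

[6] B. Grimmer and D. Li, "Some primal-dual theory for subgradient methods for strongly convex optimization," 2023, arXiv:2305.17323.

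[7] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," in *Proc. ICML*, 2012, arXiv:1109.5647.

[8] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013, pp. 71–79.

[9] Z. Zhu, Y. Zhang, and Y. Xia, "Minimax strong duality and sharp convex-hull limits for the projected subgradient method," 2026, arXiv:2611.36204.

[10] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. COLT*, 2019, pp. 1579–1613.

[11] F. de Feo, "Optimal last-iterate rates for strongly convex stochastic gradient descent," 2026, arXiv:2612.41420.

[12] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, no. 4, pp. 1574–1609, 2009.
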